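\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\oce}{\mathrm{oce}}
\newcommand{\Pb}{\mathcal{P}_b}

\title{Concentration Bounds with the Exact Exponent for\\ Optimized Certainty Equivalent Risk Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sample average approximation (SAA) of the Optimized Certainty Equivalent (OCE) risk. For every nondecreasing disutility function, every loss distribution and every sample size $n$, we bound the probability of a deviation by $C(1+nI)^9e^{-nI}$. Here $C$ is a universal constant and $I$ is the exact large deviation rate. No strong convexity, smoothness or moment condition is needed, and a polynomial factor is unavoidable. We also treat sub-Gaussian losses with smooth disutilities that need not be monotone, which includes the setting of Ghosh, Prashanth and Jagannathan. There we obtain the exact exponent after an $O(1/n)$ shift of the threshold, together with an explicit Bernstein-type bound that involves neither a strong convexity parameter nor the unknown OCE minimizer. The latter bound gives logarithmic regret for OCE bandits.
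\end{abstract}

\section{Introduction}

A risk measure summarizes a random loss by one number, and in practice this number has to be computed from data. The OCE of Ben-Tal and Teboulle \cite{bt86,bt07} assigns to a loss $X$ the value $\inf_\xi\{\xi+\E\phi(X-\xi)\}$, where $\phi$ is a convex disutility function. Conditional Value-at-Risk (CVaR), entropic risk and mean-variance risk all have this form. The SAA estimator replaces the expectation by an average over $n$ independent samples.

When $\phi(x)=x$, the estimator is the sample mean and Chernoff's inequality applies. That inequality holds for every distribution and every $n$, and its exponent is always the true one. The bounds known for general $\phi$ are much less precise. The main theorem of Ghosh, Prashanth and Jagannathan \cite{gpj} assumes that $\phi$ is $\mu$-strongly convex and $L$-smooth, and that $X$ is $\sigma$-sub-Gaussian. It bounds the probability of an error larger than $\epsilon$ by
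\begin{equation}\label{eq:gpj}
2\exp\Big(-\frac{c_2n\epsilon^2}{4(4C_1+\epsilon)}\Big)+2\exp\Big(-\frac{\mu^2n\epsilon}{24L^3\sigma^2}\Big),
\end{equation}
where $c_2$ and $C_1$ depend on the minimizer $e^*$ in the definition of the OCE. These assumptions exclude CVaR and entropic risk. Moreover, $C_1$ grows exponentially with $|e^*|$, although adding a constant to $X$ does not change the estimation error.

\paragraph{Our contributions.}
Our main result, Theorem~\ref{thm:main}, extends Chernoff's inequality to every OCE with a nondecreasing disutility. It holds for all distributions and sample sizes. Its exponent $nI$ is exact for each individual $\phi$, distribution and threshold. The minimization over $\xi$ costs only a universal polynomial in $nI$, or alternatively a factor $2$ in front and a factor $1/2$ in the exponent. Proposition~\ref{prop:sharp} shows that, with the exact exponent, a factor of order at least $\sqrt{nI}$ is necessary. It also shows that monotonicity cannot simply be dropped.

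A strongly convex function on $\R$ is never monotone, so we treat the setting of \cite{gpj} separately, in Theorem~\ref{thm:smooth}. That theorem needs only smoothness and sub-Gaussianity. It gives a bound with the exact exponent. It also replaces \eqref{eq:gpj} by the explicit bound
\begin{equation}\label{eq:explicit}
5\exp\Big(-n\min\Big\{\frac{\epsilon^2}{8(\sigma+7L\sigma^2)^2},\ \frac{\epsilon}{2L\sigma^2}\Big\}\Big),
\end{equation}
in which neither $\mu$ nor $e^*$ appears. We apply this bound to regret minimization in bandits.

\paragraph{Related work.}
Exponential bounds for OCE estimation are known for bounded losses \cite{brown,bartltangpi} and for Lipschitz disutilities with light-tailed losses \cite{pb}. The recent paper \cite{gpb} dispenses with strong convexity in bounds on the mean absolute and mean-squared errors. For CVaR, \cite{be} constructs a different estimator with sub-Gaussian deviations, assuming a locally Lipschitz quantile function. Also for CVaR, \cite{akj} proves concentration of relative entropy projections of the empirical distribution. None of these gives a finite-sample bound for the SAA with its true exponent.

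The two lines of work closest to ours are the following.
(i) Weber \cite{weber} identified the large deviation rate of empirical risk measures, under a continuity condition, as a constrained minimum of relative entropy. See \cite{gw} for CVaR. The form of our exponent comes from these asymptotic results. What we add is an inequality at every $n$, with a prefactor that is universal.
(ii) Csisz\'ar \cite{csiszar} proved Sanov's upper bound at every $n$ for convex sets of distributions; see \cite{bals} for a recent account. Since the OCE is concave in the distribution, his argument settles the upper tail. The lower tail, on which the risk is underestimated, corresponds to a union of a continuum of half-spaces. This set is in general not convex, and the lower tail is the new part of Theorem~\ref{thm:main}.

\section{OCE Risk Measure}

Throughout, a \emph{disutility function} is a convex $\phi:\R\to\R$ with $\phi(0)=0$ and $\phi(x)\ge x$ for all $x$. For differentiable $\phi$, the last condition amounts to $\phi'(0)=1$. We write $Qg$ or $Q(g)$ for $\int g\,dQ$.

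\begin{definition}
Let $Q$ be a distribution under which $\phi(\cdot-\xi)$ is integrable for every $\xi$. Its OCE risk is
\[
\rho(Q)=\inf_{\xi\in\R}\{\xi+Q\phi(\cdot-\xi)\}.
\]
If $X$ has distribution $P$, we write $\oce(X)=\rho(P)$.
\end{definition}

The choice $\phi(x)=x_+/(1-\alpha)$ gives CVaR at level $\alpha$, and $\phi(x)=(e^{\gamma x}-1)/\gamma$ gives entropic risk. Both functions are nondecreasing, which is the condition under which the OCE is a convex risk measure \cite{bt07}. Mean-variance risk corresponds to $\phi(x)=x+cx^2$, which is smooth but not monotone.

Let $\Pb$ be the set of distributions with bounded support, and let $\psi(x)=\phi(x)-x$. For $Q\in\Pb$, the objective above equals the mean of $Q$ plus $Q\psi(\cdot-\xi)$. Since $\psi$ is convex and minimal at $0$, the infimum is attained in the convex hull of the support of $Q$.

\section{OCE Risk Estimation and Concentration}

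\paragraph{The estimator and its exponents.}
Let $X_1,\dots,X_n$ be i.i.d.\ with distribution $P$, and let $P_n$ be their empirical distribution. The SAA estimator is
\[
\oce_n=\rho(P_n)=\min_\xi H_n(\xi),\qquad H_n(\xi)=\xi+\frac1n\sum_{i=1}^n\phi(X_i-\xi).
\]
Let $\hat e_n$ be the smallest minimizer in $[\min_iX_i,\max_iX_i]$. For $t\in\R$, define
\begin{align*}
I_+(t)&=\inf\{\KL(Q\|P):Q\in\Pb,\ \rho(Q)>t\},\\
I_-(t)&=\inf\{\KL(Q\|P):Q\in\Pb,\ \rho(Q)<t\},
\end{align*}
where $\KL$ is relative entropy and $\inf\emptyset=\infty$. These quantities are defined for every $P$. When $\oce(X)$ is finite, an error larger than $\epsilon$ corresponds to the thresholds $t=\oce(X)\pm\epsilon$.

Each result below uses one of the following assumptions.

\begin{assumption}\label{ass:mono}
The disutility $\phi$ is nondecreasing.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The disutility $\phi$ has an $L$-Lipschitz derivative, and $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$, where $L,\sigma>0$.
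\end{assumption}

Assumption~\ref{ass:mono} places no restriction on $P$. Assumption~\ref{ass:smooth} keeps two of the four hypotheses behind \eqref{eq:gpj}. It omits strong convexity and the conditions on $\phi''$.

\paragraph{Bounds for nondecreasing disutilities.}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Suppose Assumption~\ref{ass:mono} holds. For every distribution $P$ on $\R$, every $n\ge1$ and every $t\in\R$,
\begin{equation}\label{eq:upper}
\PP[\oce_n>t]\le e^{-nI_+(t)}.
\end{equation}
Further, for every real $k$ with $0\le k\le nI_-(t)$,
\begin{align}
\PP[\oce_n<t]&\le 2e^{-k/2},\label{eq:half}\\
\PP[\oce_n<t]&\le C(1+k)^9e^{-k}.\label{eq:exact}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:easy} for \eqref{eq:upper} and \eqref{eq:half}, and Appendix~\ref{app:main} for \eqref{eq:exact}.
\end{proof}

The prefactor in \eqref{eq:exact} depends on $k$ alone. The bound therefore loses no factor of $n$ for errors of order $n^{-1/2}$, where $k$ typically stays bounded. Our value of $C$ is large, so \eqref{eq:half} is the better bound for moderate $k$. The next result shows how little can be improved.

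\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For every disutility $\phi$, every $P$ and every sequence $t_n\to t$,
\[
\liminf_{n\to\infty}\tfrac1n\log\PP[\oce_n>t_n]\ge-I_+(t),\qquad
\liminf_{n\to\infty}\tfrac1n\log\PP[\oce_n<t_n]\ge-I_-(t).
\]
\item[(ii)] There are instances $(\phi,P,n,t)$ satisfying Assumption~\ref{ass:mono}, with $k=nI_-(t)$ finite and arbitrarily large, for which $\PP[\oce_n<t]\ge\frac16\sqrt k\,e^{-k}$.
\item[(iii)] For every $n$ and $k$ there are a non-monotone disutility and a distribution $P$ such that $nI_-(0)\ge k$ and $\PP[\oce_n<0]=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
By (i), any valid bound $Ae^{-nc}$ on one of the two tails, with $A$ and $c$ independent of $n$, has $c\le I_\pm(t)$. For heavy-tailed losses a rate may vanish, and then no exponential bound holds on that side.
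\end{remark}

\begin{remark}
The exponents can be estimated with the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
Qg\le\KL(Q\|P)+\log Pe^{g}.
\end{equation}
With $Y_\xi=\xi+\phi(X-\xi)-t$, it gives
\[
I_+(t)\ge\sup_\xi\sup_{\lambda\ge0}\big(-\log\E e^{\lambda Y_\xi}\big),\qquad
I_-(t)\ge\inf_\xi\sup_{\lambda\ge0}\big(-\log\E e^{-\lambda Y_\xi}\big).
\]
Thus Chernoff bounds for each fixed $\xi$ carry over to $\oce_n$, with no need to localize $\hat e_n$.
\end{remark}

In high-confidence form, Theorem~\ref{thm:main} reads as follows.

\begin{corollary}\label{cor:conf}
There is a universal constant $C'$ with the following property. Suppose Assumption~\ref{ass:mono} holds and $\delta\in(0,1)$. Let $\mathcal B(r)=\{Q\in\Pb:\KL(Q\|P)\le r\}$, and put
\[
r_+=\frac1n\log\frac1\delta,\qquad
r_-=\frac1n\min\Big\{2\log\frac2\delta,\ \log\frac1\delta+9\log\log\frac e\delta+C'\Big\}.
\]
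Then each of the inequalities $\oce_n\le\sup_{\mathcal B(r_+)}\rho$ and $\oce_n\ge\inf_{\mathcal B(r_-)}\rho$ holds with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
If $t=\inf_{\mathcal B(r_-)}\rho$ is finite, then $I_-(t)\ge r_-$, and Theorem~\ref{thm:main} applies with $k=nr_-$. If $t=-\infty$, there is nothing to prove. The upper bound follows in the same way.
\end{proof}

For example, empirical CVaR has a sub-Gaussian lower tail under a second moment condition alone, with no regularity of the quantiles.

\begin{corollary}
Let $\phi(x)=x_+/\beta$ with $0<\beta<1/2$. Let $v=\inf\{x:\PP[X\le x]\ge1-2\beta\}$, and suppose $M^2=\E(X-v)_+^2<\infty$. If $n\ge8\log(2/\delta)/\beta$, then with probability at least $1-\delta$,
\[
\oce_n\ge\oce(X)-\frac{2M}{\beta}\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{corollary}
\begin{proof}
Let $r=2\log(2/\delta)/n\le\beta/4$. Take $Q\in\mathcal B(r)$ with minimizer $\xi$, so that $Q((\xi,\infty))\le\beta$. If $\xi<v$, then $P((\xi,\infty))>2\beta$, and \eqref{eq:dv} with $g=-(\log2)1_{(\xi,\infty)}$ gives $\KL(Q\|P)\ge\beta(1-\log2)>r$. Hence $\xi\ge v$.

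For $g=(\cdot-\xi)_+$ and $\lambda>0$, we then have $\log Pe^{-\lambda g}\le-\lambda Pg+\lambda^2M^2/2$. Applying \eqref{eq:dv} to $-\lambda g$ and optimizing over $\lambda$ gives $Qg\ge Pg-M\sqrt{2r}$. So $\rho(Q)\ge\oce(X)-M\sqrt{2r}/\beta$, and Corollary~\ref{cor:conf} applies.
\end{proof}

\paragraph{Bounds for smooth disutilities.}

\begin{theorem}\label{thm:smooth}
Suppose Assumption~\ref{ass:smooth} holds, and let $n\ge1$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:upper} holds. For every real $k$ with $0<k\le nI_-(t)$,
\[
\PP\Big[\oce_n<t-\frac{L\sigma^2}{2n}\Big]\le(3+N)e^{-k},\qquad N=\sqrt{2n(k+\log n)}.
\]
If $\phi$ is $\mu$-strongly convex, the same bound holds with $N=2(L/\mu)\sqrt k$.
\item[(b)] For every $k>0$, with probability at least $1-5e^{-k}$,
\[
-(\sigma+7L\sigma^2)\sqrt{\frac{2k}n}\ \le\ \oce_n-\oce(X)\ \le\ (\sigma+3L\sigma^2)\sqrt{\frac{2k}n}+\frac{L\sigma^2k}n.
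\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\begin{remark}
The exponents in (a) are exact by Proposition~\ref{prop:sharp}(i). Part (b) gives \eqref{eq:explicit} when $k$ is taken to be $n$ times the minimum there. Its dependence on $L$ and $\sigma$ is optimal. Indeed, for Gaussian $X$ and $\phi(x)=x+Lx^2/2$, the error is distributed as
\[
\frac{\sigma Z}{\sqrt n}+\frac{L\sigma^2}2\Big(\frac{\chi^2_{n-1}}n-1\Big),
\]
where $Z$ is standard normal and independent of $\chi^2_{n-1}$. Letting $n\to\infty$ shows that the square-root terms have the right order. Letting $k\to\infty$ with $n\ge2$ fixed shows that the coefficient $1$ of $L\sigma^2k/n$ cannot be reduced.
\end{remark}

\section{Application: Multi-Armed Bandits}

It is observed in \cite{gpj} that \eqref{eq:gpj} cannot be used in a confidence bound algorithm for regret minimization, because its constants depend on $e^*$. Theorem~\ref{thm:smooth}(b) removes this obstacle.

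Consider $K$ arms with i.i.d.\ losses and a horizon $n\ge K$. Let $\Delta_i$ be the OCE risk of arm $i$ minus the smallest OCE risk, and let $T_i$ be the number of times arm $i$ is played. Put
\[
k=\log(5Kn^2),\qquad w(m)=(\sigma+7L\sigma^2)\sqrt{2k/m}+L\sigma^2k/m.
\]
We use the optimistic rule of \cite{auer}. After playing each arm once, it plays an arm that minimizes its current SAA estimate minus $w(m)$, where $m$ is the number of samples from that arm so far.

\begin{theorem}
If every arm satisfies Assumption~\ref{ass:smooth}, then
\[
\sum_i\Delta_i\,\E T_i\le\sum_{i:\Delta_i>0}\Big(\frac{32(\sigma+7L\sigma^2)^2k}{\Delta_i}+4L\sigma^2k+2\Delta_i\Big).
\]
\end{theorem}
\begin{proof}
With probability at least $1-1/n$, for every arm and every $m\le n$, the estimate from the first $m$ samples has error at most $w(m)$. On this event, an arm $i$ with $m\ge1$ samples is played only if $\Delta_i\le2w(m)$. One of the two terms of $w(m)$ is then at least $\Delta_i/4$, so
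\[
m\le32(\sigma+7L\sigma^2)^2k/\Delta_i^2+4L\sigma^2k/\Delta_i.
\]
Hence $T_i$ exceeds the right side by at most $1$. The complementary event adds at most $1$ to $\E T_i$.
\end{proof}

\section{Conclusions and future work}

For every nondecreasing disutility, the SAA estimator of the OCE satisfies a Chernoff bound with the exact exponent, up to a universal polynomial factor. Smooth disutilities with sub-Gaussian losses admit a similar bound, and an explicit bound of optimal order. We have not determined the best degree of the polynomial in \eqref{eq:exact}; our results place it between $1/2$ and $9$. We also do not know whether a comparable inequality holds when the risk is further minimized over a portfolio, since our proof uses the ordering of the real line.

\appendix

\section{Proof of Theorem \ref{thm:main}: inequalities \eqref{eq:upper} and \eqref{eq:half}}\label{app:easy}

We start with the argument of Csisz\'ar \cite{csiszar}.

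\begin{lemma}\label{lem:csiszar}
Let $\pi_n$ be the empirical distribution of $n$ i.i.d.\ samples from $\pi$. Let $F$ be an event of positive probability determined by the samples, and let $Q=\E[\pi_n\mid F]$. Then $\PP[F]\le e^{-n\KL(Q\|\pi)}$.
\end{lemma}
\begin{proof}
The law of the sample given $F$ has relative entropy $\log(1/\PP[F])$ with respect to $\pi^{\otimes n}$. This is at least the sum of the relative entropies of its marginals. By convexity, that sum is at least $n\KL(Q\|\pi)$.
\end{proof}

Apply the lemma to $F=\{\oce_n>t,\ \max_i|X_i|\le M\}$, if this event has positive probability. Then $Q\in\Pb$, and for every $\xi$,
\[
\xi+Q\phi(\cdot-\xi)=\E[H_n(\xi)\mid F]\ge\E[\oce_n\mid F]>t.
\]
Thus $\rho(Q)>t$ and $\PP[F]\le e^{-nI_+(t)}$. Letting $M\to\infty$ proves \eqref{eq:upper}. The same argument with $F=\{H_n(\xi)<t,\ \max_i|X_i|\le M\}$ gives
\begin{equation}\label{eq:fixed}
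\PP[H_n(\xi)<t]\le e^{-nI_-(t)}\qquad\text{for each fixed }\xi.
\end{equation}
Monotonicity of $\phi$ has not been used so far.

For \eqref{eq:half}, suppose $p=\PP[\oce_n<t]>0$, and let $\zeta$ be a median of $\hat e_n$ given $\oce_n<t$. Each of the events
\[
\{H_n(\xi)<t\text{ for some }\xi\le\zeta\},\qquad\{H_n(\xi)<t\text{ for some }\xi\ge\zeta\}
\]
has probability at least $p/2$. By Assumption~\ref{ass:mono}, both events are decreasing in $(X_1,\dots,X_n)$. Harris's inequality \cite{harris}, \cite[Theorem 2.15]{blm} states that decreasing events are positively correlated under a product measure. So their intersection has probability at least $p^2/4$. On the intersection, convexity gives $H_n(\zeta)<t$. By \eqref{eq:fixed}, $p^2/4\le e^{-k}$. \qed

\section{Proof of Theorem \ref{thm:main}: inequality \eqref{eq:exact}}\label{app:main}

Taking $C\ge e^2$, we may assume $2\le k\le nI_-(t)$. We first round the samples, and then fix the smallest and largest rounded values. Next we show that a slight reweighting of the sample allows the random minimizer to be replaced by a nearby fixed point. Finally, a pigeonhole argument shows that polynomially many fixed points suffice.

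\paragraph{Step 1: smoothing and rounding.}
Write $X_i=q(U_i)$, where $q$ is the quantile function of $P$ and the $U_i$ are i.i.d.\ uniform on $(0,1)$. Fix $\eta>0$ and let $\phi_\eta(x)=\eta^{-1}\int_0^\eta\phi(x+y)\,dy$. This function is convex, nondecreasing and continuously differentiable, and $\phi(x)\le\phi_\eta(x)\le\phi(x+\eta)$. Its derivative is at most $1$ on $(-\infty,-\eta]$ and at least $1$ on $[0,\infty)$. For $u\in(0,1)$, put
\[
f_\xi(u)=\xi+\phi_\eta(q(u)-\xi)-t,\qquad z_\xi(u)=-\partial_\xi f_\xi(u)=\phi_\eta'(q(u)-\xi)-1.
\]
Both functions are nondecreasing in $u$. As functions of $\xi$, the first is convex, and the second is continuous and nonincreasing.

Define a grid decreasing to $0$ by $u_0=1$ and $u_{j+1}=u_j-\min\{1/n,u_j/k\}$. Let $V_i$ be $U_i$ rounded down to the grid. Its law $\pi$ gives mass $\pi_j=u_{j-1}-u_j$ to $u_j$, for $j\ge1$. Note that $V_i\ge\max\{U_i/2,\,U_i-1/n\}$.

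Write $S(g)=\sum_{i=1}^ng(V_i)$. By continuity, we can choose $\hat\xi=\hat\xi(V_1,\dots,V_n)$ with $S(z_{\hat\xi})=0$. This point minimizes $\xi\mapsto S(f_\xi)$. Since $S(f_{\xi+\eta})\le n(H_n(\xi)+\eta-t)$,
\[
\{\oce_n<t-\eta\}\subseteq A:=\{S(f_{\hat\xi})<0\}.
\]
It suffices to prove $\PP[A]\le Ck^9e^{-k}$ and then let $\eta\to0$.

\begin{lemma}\label{lem:round}
If $Q$ is a finitely supported distribution on $\{u_j:j\ge1\}$ and $Qf_\xi<0$ for some $\xi$, then $n\KL(Q\|\pi)\ge k-8$.
\end{lemma}
\begin{proof}
We may assume $n\KL(Q\|\pi)\le k$. Let $\tilde Q$ spread the mass $Q_j$ of $u_j$ uniformly over $[u_{j+1},u_j)$. Then $\tilde Qf_\xi\le Qf_\xi<0$. Hence the image of $\tilde Q$ under $q$ belongs to $\Pb$ and has risk less than $t$. By data processing,
\[
\frac kn\le\KL(\tilde Q\|\mathrm{Unif})=\KL(Q\|\pi)+\sum_jQ_j\log\frac{\pi_j}{\pi_{j+1}}.
\]
The logarithm vanishes when $u_j\ge k/n$. It is always at most $-\log(1-1/k)\le2/k$. The set $B=\{u<k/n\}$ has $\pi(B)\le(k+1)/n$, so \eqref{eq:dv} gives
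\[
Q(B)\le\KL(Q\|\pi)+(e-1)\pi(B)\le4k/n.
\]
The sum is therefore at most $8/n$.
\end{proof}

\paragraph{Step 2: fixing the extremes.}
Let $T_1$ be the set of points $u_j$, $j\ge1$, in $[e^{-k}/(2n),\,k/n]$. Consecutive points of $T_1$ have ratio $1-1/k$, so $|T_1|\le1+k(k+\log2k)\le3k^2$. Let $T_2$ be the set of points $u_j$, $j\ge1$, with $u_j>k/n$ and $u_j\ge1-(k+1)/n$. Then $|T_2|\le k+1\le k^2$.

Except on an event of probability at most $3e^{-k}$, we have $e^{-k}/n\le\min_iU_i\le k/n$ and $\max_iU_i\ge1-k/n$. In that case both $\min_iV_i$ and $\max_iV_i$ lie in $T_1\cup T_2$. There are at most $16k^4$ pairs $a\le b$ in $T_1\cup T_2$. Fix one, and let
\[
E=A\cap\{\min_iV_i=a,\ \max_iV_i=b\}.
\]
The theorem will follow once we show that
\begin{equation}\label{eq:goal}
\PP[E]\le(N+1)(e^{33}+4)e^{-k},\qquad N=\lceil1050k^5\rceil+1.
\end{equation}

Let $G$ be the finite set of grid points in $[a,b]$. From now on, $f_\xi$ and $z_\xi$ are restricted to $G$ and extended by zero. This does not change their sample sums on $E$. For a function $g$ vanishing outside $G$, put
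\[
\nu(g)=n\,\pi(g),\qquad\|g\|=\max_G|g|,\qquad s(g)=\max\big\{\|g\|,\sqrt{\nu(g^2)/k}\big\}.
\]
Every point of $G\setminus T_1$ has $\pi$-mass $1/n$. Hence
\begin{equation}\label{eq:count}
\sum_{u\in G}g(u)\le\nu(g)+3k^2\|g\|\qquad\text{if }g\ge0.
\end{equation}
Call the sample \emph{regular for $g$} if $|S(g)-\nu(g)|\le\sqrt{2k\nu(g^2)}+k\|g\|$. By Bernstein's inequality, this fails with probability at most $2e^{-k}$ for each fixed $g$. A sample that is regular for $g$ satisfies
\begin{equation}\label{eq:reg1}
|S(g)-\nu(g)|\le3k\,s(g).
\end{equation}
If also $g\ge0$, then $\sqrt{2k\nu(g^2)}\le\nu(g)/2+k\|g\|$, and so
\begin{equation}\label{eq:reg2}
S(g)\le2\nu(g)+2k\|g\|,\qquad\nu(g)\le2S(g)+4k\|g\|.
\end{equation}

\paragraph{Step 3: reweighting.}
Let $\ell(x)=x\log x-x+1$. We need the inequality
\begin{equation}\label{eq:ell}
\ell((1-y)h)\le16\,\ell(h)+32y^2\qquad(h\ge0,\ |y|\le1/2).
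\end{equation}
For $h\le4$, the bound $\ell(x)\le(x-1)^2$ shows that the left side is at most $2(h-1)^2+32y^2$. Also $\ell(h)\ge(h-1)^2/8$, because $\ell''\ge1/4$ on $(0,4]$. For $h>4$, the left side is at most $\ell(3h/2)\le\frac32\ell(h)+h$, and $h\le3\ell(h)$. This proves \eqref{eq:ell}.

\begin{lemma}\label{lem:weight}
Fix $\xi\in\R$. Let $F_\xi$ be the part of $E$ on which $\hat\xi\ge\xi$, the sample is regular for $z_\xi^2$, and $S(z_\xi)\le s(z_\xi)/(10k)$. Then $\PP[F_\xi]\le e^{33-k}$.
\end{lemma}
\begin{proof}
Assume $\PP[F_\xi]>0$, and write $z=z_\xi$ and $s=s(z)$. Put $y=z/(2s)$, with $y=0$ if $s=0$, and let $w=1-y/k$. Then $|y|\le1/2$ and $\nu(y^2)\le k/4$. The weight $w$ is deterministic, and it is positive and nonincreasing on $G$.

We first show that $S(wf_\xi)<0$ on $F_\xi$. The sample contains $a$ and $b$, and $z$ is monotone on $G$. So $S(z^2)\ge\|z\|^2$. By \eqref{eq:reg2}, $\nu(z^2)\le(2+4k)S(z^2)\le5kS(z^2)$. Thus $S(z^2)\ge s^2/5$. If $s>0$, it follows that
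\[
S(wz)=S(z)-\frac{S(z^2)}{2ks}\le0.
\]
If $s=0$, then $S(wz)=0$. In both cases the convex function $\zeta\mapsto S(wf_\zeta)$ has a nonnegative derivative at $\xi$. Since $\hat\xi\ge\xi$,
\[
S(wf_\xi)\le S(wf_{\hat\xi})\le\frac1nS(w)S(f_{\hat\xi})<0.
\]
The second inequality is Chebyshev's sum inequality. It applies because $w$ is nonincreasing and $f_{\hat\xi}$ is nondecreasing on $G$.

Let $Q$ be the mean empirical distribution of the $V_i$ given $F_\xi$. It is supported on $G$, and $Q(wf_\xi)<0$. Put $d=n\KL(Q\|\pi)$. By Lemma~\ref{lem:csiszar}, it is enough to show $d\ge k-33$, so we may assume $d\le k$.

Let $h=dQ/d\pi$ and $c=Q(w)\ge1-1/(2k)$, and let $Q'$ have $\pi$-density $wh/c$. Lemma~\ref{lem:round} applies to $Q'$, so
\[
n\,\pi(\ell(wh))=cn\KL(Q'\|\pi)+n\ell(c)\ge\Big(1-\frac1{2k}\Big)(k-8)\ge k-9.
\]
On the other hand, $wh=(1-1/k)h+(1/k)(1-y)h$. Convexity of $\ell$ and \eqref{eq:ell} give
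\[
n\,\pi(\ell(wh))\le d+\frac{16d+32\nu(y^2)}k\le d+24.
\]
Hence $d\ge k-33$.
\end{proof}

\paragraph{Step 4: proof of \eqref{eq:goal}.}
Suppose \eqref{eq:goal} fails. For $1\le j\le N$, let $\xi_j$ be a $j/(N+1)$-quantile of the law of $\hat\xi$ given $E$. Put $\xi_0=-\infty$ and $\xi_{N+1}=\infty$. The events
\[
E_j=E\cap\{\xi_j\le\hat\xi\le\xi_{j+1}\},\qquad0\le j\le N,
\]
satisfy
\begin{equation}\label{eq:cells}
\PP[E_j]\ge\PP[E]/(N+1)>(e^{33}+4)e^{-k}.
\end{equation}
Write $z_j=z_{\xi_j}$. These functions are deterministic, and $z_1\ge\dots\ge z_N$. Choose an index $m$ that minimizes $s(z_m)$. Put $s_*=s(z_m)$ and $\Delta=z_1-z_N\ge0$. We derive incompatible lower and upper bounds on $\Delta$.

\emph{Lower bound.} Let $1\le j<N$ and $\Delta_j=z_j-z_{j+1}\ge0$. By \eqref{eq:cells} and Lemma~\ref{lem:weight}, some sample in $E_j\setminus F_{\xi_j}$ is regular for both $z_j^2$ and $\Delta_j$. By the definition of $F_{\xi_j}$, this sample has $S(z_j)>s_*/(10k)$. It also has $S(z_{j+1})\le0$, since $\xi_{j+1}\ge\hat\xi$. By \eqref{eq:reg2},
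\[
\frac{s_*}{10k}<S(\Delta_j)\le2\nu(\Delta_j)+2k\sum_{u\in G}\Delta_j(u).
\]
The outer terms do not depend on the sample. Summing over $j$ and using \eqref{eq:count}, we get
\begin{equation}\label{eq:low}
\frac{(N-1)s_*}{10k}<3k\,\nu(\Delta)+6k^3\|\Delta\|.
\end{equation}

\emph{Upper bound.} Write $\Delta=\Delta'+\Delta''$, where $\Delta'=z_1-z_m$ and $\Delta''=z_m-z_N$ are nonnegative. By \eqref{eq:cells}, some sample in $E_0$ is regular for $z_m$ and $\Delta'$. Denote its sums by $S'$. Likewise, some sample in $E_N$ is regular for $z_m$ and $\Delta''$. Denote its sums by $S''$. We have $S'(z_1)\le0\le S''(z_N)$. Hence, by \eqref{eq:reg1},
\[
S'(\Delta')+S''(\Delta'')\le S''(z_m)-S'(z_m)\le6ks_*.
\]
Both samples contain $a$ and $b$. Since $z_1$ and $z_N$ are nondecreasing on $G$ and $\|z_m\|\le s_*$, every $u\in G$ satisfies
\[
\Delta'(u)\le\Delta'(b)+2s_*\le S'(\Delta')+2s_*,\qquad
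\Delta''(u)\le\Delta''(a)+2s_*\le S''(\Delta'')+2s_*.
\]
Therefore $\|\Delta\|\le\|\Delta'\|+\|\Delta''\|\le8ks_*$. Applying \eqref{eq:reg2} to $\Delta'$ and $\Delta''$ gives
\[
\nu(\Delta)\le12ks_*+32k^2s_*\le38k^2s_*.
\]
The right side of \eqref{eq:low} is thus at most $(114k^3+48k^4)s_*\le105k^4s_*$. This gives $(N-1)s_*<1050k^5s_*$, which is impossible for any $s_*\ge0$ by the choice of $N$.

So \eqref{eq:goal} holds, and
\[
\PP[A]\le\big(3+16k^4(1050k^5+3)(e^{33}+4)\big)e^{-k}.
\]
This proves \eqref{eq:exact}. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

We use the following consequence of data processing: for distributions $Q,P$ and an event $B$,
\begin{equation}\label{eq:dp}
\KL(Q\|P)\ge Q(B)\log\frac1{P(B)}-\log2.
\end{equation}

\paragraph{Part (i).}
This is the usual change of measure. Let $Q\in\Pb$ have $\rho(Q)<t$ and $\KL(Q\|P)<\infty$. Under $Q$, the functions $H_n$ are uniformly Lipschitz on the convex hull of the support of $Q$. By the law of large numbers, they converge uniformly there, almost surely. So $\oce_n\to\rho(Q)$, and $Q^{\otimes n}[\oce_n<t_n]\to1$. Apply \eqref{eq:dp} to the product measures, divide by $n$, and optimize over $Q$. The upper tail is treated in the same way.

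\paragraph{Part (ii).}
Let $\beta=1/12$ and
\[
D(y,c)=y\log\frac y\beta+(1-y)\log\frac{1-y}c.
\]
For $y\in[1/4,1/2]$, define $c(y)$ by $D(y,c(y))=1$. On this range, $1<\log(y/\beta)<1/y$. Hence $0<\log((1-y)/c(y))<1$. It follows that $c(y)<1-y$ and that $\partial_yD>0$ at $(y,c(y))$. Since $\partial_cD<0$, the function $c$ is strictly increasing. By convexity in the first argument, $D(y',c(y))\ge1$ for $y'\in[y,1]$.

Let $n$ be a multiple of $4$, let $J=\{n/4,\dots,n/2\}$, and let $\gamma\in(0,1)$. Let $P$ have mass $\beta$ at $-1$. Give it atoms at $\gamma j/n$, $j\in J$, such that $P((0,\gamma j/n])=c(j/n)$. Put the remaining mass at $1$. All these masses are positive and independent of $\gamma$. Take
\[
\phi(x)=\gamma x+(1-\gamma)x_+/\gamma,\qquad t=2\gamma^2.
\]
Then $\rho(Q)=\gamma\,\mathrm{mean}(Q)+(1-\gamma)\tau(Q)$, where $\tau$ is CVaR at level $1-\gamma$.

Any $Q$ with mass $j/n$ at $-1$ and the rest in $(0,\gamma j/n]$ has
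\[
\rho(Q)\le\gamma(\gamma-j/n)+\gamma j/n<t.
\]
Taking the rest proportional to $P$ shows that $I_-(t)\le1$. The empirical distribution has this form with probability
\[
\binom nj\beta^jc(j/n)^{n-j}\ge\frac{e^{-nD(j/n,c(j/n))}}{\sqrt{2n}}=\frac{e^{-n}}{\sqrt{2n}}.
\]
Here we used $\binom nj y^j(1-y)^{n-j}\ge(8ny(1-y))^{-1/2}$ for $y=j/n$; see \cite[Lemma 17.5.1]{ct}. These events are disjoint for different $j$. So $\PP[\oce_n<t]\ge\sqrt{n/32}\,e^{-n}$.

As $\sqrt{32}<6$, it remains to show that $I_-(t)\to1$ when $\gamma\to0$ with $n$ fixed. Regard distributions $Q_\gamma\ll P$ as points of a fixed finite simplex, on which $\KL(\cdot\|P)$ is continuous. Suppose $\rho(Q_\gamma)<2\gamma^2$ and $Q_\gamma\to Q$ along a sequence $\gamma\to0$. By compactness, it suffices to show $\KL(Q\|P)\ge1$.

The limit $Q$ cannot charge the atom $1$, since then $\rho(Q_\gamma)\to1$. If $Q$ is concentrated at $-1$, then $\KL(Q\|P)=\log12>1$. Otherwise, let $j$ be the largest index in $J$ charged by $Q$. For small $\gamma$ we have $\tau(Q_\gamma)\ge\gamma j/n$. Hence
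\[
(1-\gamma)j/n-Q_\gamma(\{-1\})<2\gamma,
\]
and so $Q(\{-1\})\ge j/n$. Data processing gives $\KL(Q\|P)\ge D(Q(\{-1\}),c(j/n))\ge1$.

\paragraph{Part (iii).}
Let $\psi(x)=x/(2n)$ for $x\ge0$ and $\psi(x)=-2x$ for $x<0$, and let $\phi(x)=x+\psi(x)$. Let $P$ be uniform on $\{-(8n)^j:1\le j\le m\}$. If the smallest sample is $-s$, then the sample mean is at most $-s/n$. So $H_n(-s)\le-s/n+s/(2n)<0$. Thus $\oce_n<0$ almost surely.

Now let $Q\ll P$ have $\rho(Q)<0$. Its objective is piecewise linear and is minimized at some atom $-s$ of $P$. The integrand $x+\psi(x+s)$ equals $-s$ at $x=-s$, and is at least $s/(4n)$ at every other atom. Hence $Q(\{-s\})\ge1/(4n+1)$. By \eqref{eq:dp},
\[
I_-(0)\ge\frac{\log m}{4n+1}-\log2,
\]
which tends to infinity with $m$. \qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

After translating $X$ and $t$, we may assume $\E X=0$.

\paragraph{Part (a).}
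Inequalities \eqref{eq:upper} and \eqref{eq:fixed} were proved for every disutility. We claim that, with probability at least $1-2e^{-k}$, the point $\hat e_n$ lies in a fixed interval of radius $N\sigma/\sqrt n$. For the first value of $N$, this follows from $|\hat e_n|\le\max_i|X_i|$ and a union bound.

In the strongly convex case we argue as in \cite{gpj}. Let $e^*$ be the population minimizer and $z(x)=\phi'(x-e^*)-1$. Then $Pz=0$ and $\mu|\hat e_n-e^*|\le|P_nz|$. If $X'$ is an independent copy of $X$, then
\[
\E e^{\lambda z(X)}\le\E\cosh\big(\lambda(z(X)-z(X'))\big)\le\E\cosh\big(\lambda L(X-X')\big)\le e^{\lambda^2L^2\sigma^2}.
\]
So $|P_nz|\le2L\sigma\sqrt{k/n}$ with probability at least $1-2e^{-k}$, which proves the claim.

Cover the interval by $\lceil N\rceil$ intervals of radius $\sigma/\sqrt n$. If $\hat e_n$ lies in the one centered at $\xi$, smoothness gives $H_n(\xi)\le\oce_n+L\sigma^2/(2n)$. Now apply \eqref{eq:fixed} to each center.

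\paragraph{Part (b).}
Let $\bar X$ be the sample mean, and put
\[
W=\inf_\xi P\psi(\cdot-\xi),\qquad W_n=P_n\psi(\cdot-\hat e_n),\qquad\theta=\sqrt{2k/n}.
\]
Then $\oce_n-\oce(X)=\bar X+W_n-W$. We work on the event $|\bar X|\le\sigma\theta$, which fails with probability at most $2e^{-k}$.

Since $0\le\psi(x)\le Lx^2/2$, we have $W\le P\psi\le L\sigma^2/2$. Also,
\[
0\le\psi\big(x-\psi'(x)/L\big)\le\psi(x)-\psi'(x)^2/(2L),
\]
so $(\psi')^2\le2L\psi$. Let $\kappa_s(x)=(x-s)_+$ for $s\ge0$, and $\kappa_s(x)=(s-x)_+$ for $s<0$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\psi(x-\xi)=\psi(-\xi)+\psi'(-\xi)x+R_\xi(x),\qquad R_\xi(x)=\int_\R\psi''(s-\xi)\kappa_s(x)\,ds.
\end{equation}
Here $0\le\psi''\le L$ almost everywhere, and $0\le R_\xi(x)\le Lx^2/2$.

\emph{Upper deviation.} Fix $\xi$ with $P\psi(\cdot-\xi)\le L\sigma^2/2$. Jensen's inequality gives $\psi(-\xi)\le L\sigma^2/2$, so $|\psi'(-\xi)|\le L\sigma$. Integrating the sub-Gaussian tail gives $\E X^{2p}\le2(2\sigma^2)^pp!$. Hence
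\[
PR_\xi^p\le\frac{p!}2\,v\,c^{p-2}\quad\text{for all integers }p\ge2,\qquad v=4L^2\sigma^4,\quad c=L\sigma^2.
\]
Under this moment condition, Bernstein's inequality \cite[Theorem 2.10]{blm} gives $(P_n-P)R_\xi\le\sqrt{2vk/n}+ck/n$, except with probability $e^{-k}$. By \eqref{eq:taylor}, we then have
\[
W_n-P\psi(\cdot-\xi)\le3L\sigma^2\theta+L\sigma^2k/n.
\]
Let $\xi$ run through a minimizing sequence. By continuity of probability, the same bound holds for $W_n-W$, with the same exceptional probability.

\emph{Lower deviation.} We show that $W-W_n\le7L\sigma^2\theta$, outside a further event of probability at most $2e^{-k}$. Since $W_n\ge0$, this is immediate unless $\theta\le1/2$ and $W_n\le W$. In that case, Jensen's inequality gives $\psi(\bar X-\hat e_n)\le L\sigma^2/2$. Hence $|\psi'(-\hat e_n)|\le L\sigma+L|\bar X|\le\frac32L\sigma$. By \eqref{eq:taylor},
\[
W-W_n\le(P-P_n)\psi(\cdot-\hat e_n)\le\tfrac32L\sigma^2\theta+L\Gamma,\qquad
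\Gamma=\int_\R\big((P-P_n)\kappa_s\big)_+\,ds.
\]
The sub-Gaussian tail gives
\[
P\kappa_s^2\le\int_0^\infty2y\,e^{-(|s|+y)^2/(2\sigma^2)}\,dy\le2\sigma^2e^{-s^2/(2\sigma^2)}=:b_s^2.
\]
Put $B=\int b_s\,ds=2\sqrt{2\pi}\,\sigma^2$ and $Z_s=\sqrt n\,(P-P_n)\kappa_s/b_s$. Since $\kappa_s\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{\lambda Z_s}\le e^{\lambda^2/2}$ for $\lambda\ge0$. Jensen's inequality for the probability density $b_s/B$ yields
\[
\E e^{\lambda\sqrt n\,\Gamma/B}\le\int_\R\frac{b_s}B\,\E e^{\lambda(Z_s)_+}\,ds\le2e^{\lambda^2/2}.
\]
So $\Gamma\le B\theta$, except with probability $2e^{-k}$. As $\frac32+2\sqrt{2\pi}<7$, the bound on $W-W_n$ follows.

The three exceptional probabilities sum to $5e^{-k}$, which proves (b). \qed

\end{document}
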